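# MATRIX TRAJECTORY LAWS AND TODA SCATTERING AT THE EDGE OF STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near the stability threshold, gradient descent (GD) on a wide additive network is known to follow a two-variable amplitude–sharpness system. That result requires one residual, balanced initialization and eight moments, and tracks $O(\sqrt m)$ steps. We prove a matrix trajectory law for any fixed number of residuals and any multiplicity $q$ of the top kernel eigenvalue. It needs no balance, holds uniformly over all steps, and determines the top $q$ Hessian eigenvalues of the limiting interpolant. Its error is $o_P(1)$ under four moments and $O_P(m^{-1/2})$ under eight. For networks with $q$ outputs and Gaussian readouts, the limiting system is exactly an open Toda chain whose end mass is computed from the initialization law. At larger detuning $m^{-1/2}\ll\delta\ll1$, a heavy end mass produces $q$ loss spikes with geometric heights. Training then ends at $\eta\lambda_{\max}=2-\gamma^{q-1}\delta+o_P(\delta)$ for an explicit $\gamma$.

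## 1 INTRODUCTION

A wide network trained at a step near $2/\lambda_{\max}$ oscillates, and the oscillation lowers its sharpness. With $q$ outputs and independent readouts, the population tangent kernel repeats each eigenvalue $q$ times (Jacot et al., 2018), so $q$ modes lose stability together. Which interpolant does GD reach when these modes interact?

Anonymous (2026, Theorem 6.1), which we call the *scalar theorem*, settles the case of one residual. It follows GD from random initialization to an interpolant and computes the final sharpness from a conserved ellipse. For multiple residuals, that paper studies the dynamics experimentally.

Theorem 5.1 extends the scalar theorem as follows.

| | Scalar theorem | Theorem 5.1 |
|---|---|---|
| Residuals | one | any fixed number |
| Critical eigenvalues | one | any multiplicity |
| Third-order balance | required | not required |
| Tracking horizon | $O(\sqrt m)$ steps | all steps |
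| Regularity | $C^4$, eight moments | $C^3$, four moments (eight for the rate) |

When $q>1$, the detuning becomes a symmetric matrix, and a nonzero initial residual no longer guarantees a stable limit. We show that the initial data with unstable or marginal limits form a null set. The finite-width fluctuation of the kernel then places GD outside this set.

For multi-output networks the matrix system is a Toda chain (Theorem 6.2). In two cases this gives the final spectrum in closed form, including linear networks with standard Gaussian initialization. Theorem 7.1 shows that the number of outputs changes the outcome at leading order. With one output, GD started at $\eta\lambda_{\max}=2+\delta$ ends near $2-\delta$. With $q$ outputs, the final margin can be exponentially smaller in $q$.

The proof projects each iterate approximately onto the interpolation manifold. The projected point moves quadratically in the residual, and an energy inequality makes this motion summable. The resulting estimates also hold while GD waits near an unstable interpolant, which lets us follow it from one spike to the next.

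## 2 RELATED WORK

**Reduced edge-of-stability dynamics.** Damian et al. (2023) derive amplitude–sharpness feedback for one unstable eigenvalue. Cohen et al. (2025) model several critical eigenvalues by time averaging. Berthier (2026) formally derives a self-stabilization system for several eigenvalues, in a setting with progressive sharpening. Our system is an unforced feedback of this type, and we do not claim its form as new. We prove that it is the limit of GD from random initialization and determine its long-time behavior. From Anonymous (2026) we take the model, the weighted block neighborhoods and the use of errors relative to the residual.

**Local bifurcation theory.** Gan (2026) studies convergence at the threshold under a positive flip coefficient and nonzero tangent drift. MacDonald & Vidal (2026) prove normal forms and convergence for vector-valued least squares near flat minima. Both use normal–tangent coordinates, as we do, and both assume a simple top eigenvalue. Loss of normal hyperbolicity along a manifold of equilibria is surveyed by Fiedler & Liebscher (2003).

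**Catapults.** Lewkowycz et al. (2020) identified loss spikes at supercritical steps. Meltzer et al. (2023) give sufficient conditions in quadratic and homogeneous models, using decrease of the weight norm. Zhu et al. (2024) prove catapults for quadratic approximations of ReLU networks with one example or one-dimensional inputs, including in two eigendirections. These works allow detuning of order one. Our detuning tends to zero, and we obtain the number, shape and height of the spikes for smooth networks with coupled outputs.

**Classical tools.** The Lax form and scattering theory of the open Toda chain are due to Flaschka (1974) and Moser (1975). We also use the Lyapunov–Perron method and the standard removal of quadratic terms at a flip. Lemma E.1 follows the argument that GD avoids unstable fixed points (Lee et al., 2016; Ahn et al., 2022).

## 3 SETUP AND THE DRIFT OPERATOR

Fix a map $\psi$ from a finite-dimensional block space to $\mathbb R^n$, and a label vector $y$. With $\epsilon=m^{-1/2}$, put

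$$r(\theta)=\epsilon\sum_{j=1}^m\psi(\theta_j)-y,\qquad L=\tfrac12|r|^2,\qquad \theta^{k+1}=\theta^k-\eta\nabla L(\theta^k).$$

Write $G=(D\psi)^\top$ and $H_c=\sum_i c_i\nabla^2\psi_i$. An overline denotes the average over blocks, so the tangent kernel is $K=\overline{G^\top G}$. The values at step $k$ are $r_k$ and $K_k$.

The eigenvalues of a symmetric matrix are $\mu_1\ge\mu_2\ge\cdots$, and $\mathsf S_i=\mu_i(\nabla^2L)$. An interpolant is *regular* if $K\succ0$ there, and *subcritical* if $\eta\mathsf S_1<2$. The space $\mathrm{Sym}_q$ of symmetric $q\times q$ matrices carries the Frobenius inner product.

**Assumption 3.1 (Initialization).** The map $\psi$ is $C^3$, and the blocks $\theta_j^0$ are i.i.d. with law $\rho_0$. A measurable $u(\xi)\ge1$ bounds the derivatives of $\psi$ of orders one to three on the unit ball about $\xi$. Moreover,

$$\mathbb E\psi=0,\qquad \mathbb E|\psi|^2+\mathbb Eu^4<\infty,\qquad K_*:=\mathbb E\,G^\top G\succ0.$$

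Put $u_j=u(\theta_j^0)$, $\lambda=\mu_1(K_*)$ and $\eta_*=2/\lambda$. Let the columns of $U\in\mathbb R^{n\times q}$ be an orthonormal basis of the top eigenspace of $K_*$. Define the $\mathrm{Sym}_q$-valued maps

$$\kappa=U^\top G^\top GU,\qquad \Lambda[c]=\mathbb E\,D\kappa[GK_*^{-1}c],\qquad \phi=\kappa-\Lambda[\psi].$$

The subtraction removes the normal part of the kernel gradient:

$$\mathbb E\,D\phi[Gc]=0\qquad(c\in\mathbb R^n).\tag{1}$$

With $\phi_\Sigma=\langle\Sigma,\phi\rangle$, set

$$\mathcal D\Sigma=\mathbb E\,D\phi[\nabla\phi_\Sigma],\qquad \mathcal T=\frac{2}{\lambda^2}\mathcal D,\qquad \Gamma[c]=\eta_*\Big(\Lambda[c]+\lambda^{-1}U^\top\mathbb E[G^\top H_cG]U\Big).$$

The *drift operator* $\mathcal D$ is self-adjoint, with $\langle\Sigma,\mathcal D\Sigma\rangle=\mathbb E|\nabla\phi_\Sigma|^2$. It may be singular. Denote its range by $\mathcal R$.

**Assumption 3.2 (Positive drift).** $\langle\Sigma,\mathcal D\Sigma\rangle>0$ for every nonzero $\Sigma\succeq0$.

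For $n=1$, the balance condition of the scalar theorem is $\mathbb E[\nabla\psi^\top\nabla^2\psi\,\nabla\psi]=0$. It gives $\Lambda=\Gamma=0$, and $\mathcal D$ is then the constant $D_\infty$ of that theorem.

## 4 THE MATRIX AMPLITUDE–SHARPNESS SYSTEM

The limiting dynamics on $\mathbb R^q\times\mathrm{Sym}_q$ are

$$a'=Ma,\qquad M'=-\mathcal T(aa^\top).\tag{2}$$

Each *leaf* $\mathbb R^q\times(M(0)+\mathcal R)$ is invariant.

**Proposition 4.1 (Generic strict stability).** *Under Assumption 3.2, every solution of (2) is global and converges exponentially to some $(0,M(\infty))$. The set $\mathcal G$ of initial data with $M(\infty)\prec0$ is open, and $M(\infty)$ is continuous on it. The complement of $\mathcal G$ is Lebesgue-null in every leaf.*

For $q=1$, the quantity $M^2+\mathcal Ta^2$ is conserved. If $a(0)\ne0$, decay of $a$ rules out a positive limit, so

$$M(\infty)=-\sqrt{M(0)^2+\mathcal Ta(0)^2}.\tag{3}$$

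For $q\ge2$, a generic amplitude alone is insufficient. If $\mathcal T$ is the identity and $M(0)=I$, then $M(t)$ keeps the eigenvalue $1$ on $a(0)^\perp$ for every $a(0)$.

## 5 ONE TRAJECTORY FOR ALL TIME

Fix $d_0\in\mathbb R$ and take $\eta=(2+\epsilon d_0)/\lambda_0$. Here $\lambda_0$ is either $\lambda$ (*population calibration*) or $\mu_1(K_0)$ (*empirical calibration*). Let $(a,M)$ solve (2) from the random, width-dependent datum

$$a(0)=\frac{U^\top r_0}{\sqrt\lambda},\qquad M(0)=\frac{\eta U^\top K_0U-2I}{\epsilon}-\eta_*\Lambda[r_0].\tag{4}$$

To describe its limit, let $(r_\circ,Y)$ be Gaussian with mean $(-y,0)$ and the covariance of $(\psi,\kappa)$. Put

$$a_\circ=U^\top r_\circ/\sqrt\lambda,\qquad M_\circ=d_0I+\eta_*(Y-\Lambda[r_\circ]).$$

Under empirical calibration, subtract $\eta_*\mu_1(Y)I$ from $M_\circ$.

**Theorem 5.1 (Matrix trajectory law).** *Suppose Assumptions 3.1 and 3.2 hold.*

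*(i) With probability tending to one, GD converges to a regular interpolant $\theta^\infty$. Moreover, $\sup_{k,j}|\theta_j^k-\theta_j^0|/u_j^2=O_P(\epsilon)$, and the datum (4) converges in law to $(a_\circ,M_\circ)$.*

*(ii) Suppose $(a_\circ,M_\circ)\in\mathcal G$ almost surely. Then, uniformly over all $k\ge0$ and $i\le q$,*

$$r_k=(-1)^k\sqrt\lambda\,Ua(\epsilon k)+(I-\eta_*K_*)^k(I-UU^\top)r_0+o_P(1),$$

$$\frac{\eta\mathsf S_i(\theta^k)-2}{\epsilon}=\mu_i\big(M(\epsilon k)+\Gamma[r_k]\big)+o_P(1).$$

*At the endpoint,*

$$\frac{\eta\mathsf S_i(\theta^\infty)-2}{\epsilon}=\mu_i(M(\infty))+o_P(1).$$

*These $q$ numbers converge jointly in law to strictly negative limits. If $\mathbb Eu^8<\infty$, all three errors are $O_P(\epsilon)$.*

*(iii) The hypothesis of (ii) holds in each of the following cases:*

- *(a) $q=1$ and $\mathbb E(U^\top\psi)^2+(U^\top y)^2>0$, for every $d_0$ and either calibration;*
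- *(b) $\rho_0$ has a density, for every $d_0$ under population calibration and almost every $d_0$ under empirical calibration;*
- *(c) the network is as in Section 6, for every $d_0$ and either calibration.*

*Proof sketch.* The point with blocks $\theta_j-\epsilon G(\theta_j)K^{-1}r$ is a first-order projection onto the interpolation manifold. Pairing its increments with $D\phi$ cancels their normal component by (1) and gives the equation for $M$. A quadratic change of amplitude gives the equation for $a$.

Positive drift supplies a negative-definite matrix in the initial leaf. The squared distance to the corresponding equilibrium decreases in proportion to $|a|^2$, which bounds the total squared residual and proves convergence. On $\mathcal G$, the Gronwall factor is integrable over the whole half-line. Finally, a density for $\rho_0$ makes the Gaussian fluctuation nondegenerate along leaves, so Proposition 4.1 applies. Appendices B and C give the full proof. □

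**Recovering the scalar theorem.** Take $n=1$, balance, eight moments and empirical calibration. Then $M(0)=d_0$. Counting pairs of steps turns (2) into the scalar system, and (3) is its final-sharpness formula. Normalizing by $\lambda_0$ instead of $\lambda$ costs $O_P(\epsilon)$. In the case excluded by (a), GD is stationary.

The endpoint flip and drift coefficients also follow, under that theorem's $C^4$ envelope. By Anonymous (2026, Theorem 4.1 and Proposition 4.2), they are smooth functions of block averages of products of at most four derivatives. Each average has sampling error $O_P(\epsilon)$, and by (i) it moves by $O_P(\epsilon\overline{u^6})$.

Without balance, two further terms appear at leading order. The term $\Lambda[r_0]$ shifts the effective detuning, and $\Gamma[r_k]$ makes the sharpness alternate between even and odd steps.

The drift assumption is necessary for subcritical convergence at every $d_0$ with the displacement in (i).

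**Proposition 5.2 (Necessity of positive drift).** *Under Assumption 3.1, suppose $\mathcal D\Sigma=0$ for some $\Sigma\succeq0$ of trace one. For fixed $R$, all interpolants with $|\theta_j-\theta_j^0|\le R\epsilon u_j^2$ for every $j$ satisfy*

$$(\eta\mathsf S_1-2)/\epsilon\ge\langle\Sigma,M(0)\rangle-o_P(1).$$

*The limiting probability that the right side is positive tends to one as $d_0\to\infty$.*

## 6 SEVERAL OUTPUTS AND A TODA CHAIN

Consider blocks $(A,w)$ and outputs $\psi_{(i,c)}=A_c\varphi_i(w)$, where $i$ indexes training inputs and $c\le q$ indexes outputs. Let $A\sim N(0,s^2I_q)$ with $s>0$, and let $w$ be independent of $A$ and have a density. Then

$$K_*=K^{(1)}\otimes I_q,\qquad K^{(1)}_{ii'}=\mathbb E[\varphi_i\varphi_{i'}+s^2\nabla\varphi_i\cdot\nabla\varphi_{i'}].$$

We impose Assumption 3.1 and suppose $K^{(1)}$ has a simple top eigenvalue with unit eigenvector $e$. Put $\alpha=\sum_ie_i\varphi_i$ and $\beta=\nabla\alpha$, and suppose $\mathbb E|\beta|^4>0$. Define

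$$D_1=4s^2\,\mathbb E|\beta|^4+8s^4\,\mathbb E|(\nabla^2\alpha)\beta|^2,\qquad D_2=4\,\mathbb E|\alpha\beta+s^2(\nabla^2\alpha)\beta|^2,\qquad \nu=D_2/D_1.$$

Softplus with standard Gaussian weights and biases, on distinct inputs in the unit ball, is an example. The kernel conditions are verified in Anonymous (2026, Corollary C.2). The vector $e$ has positive entries by Perron–Frobenius, so the bias component of $\beta$ is positive.

**Proposition 6.1 (Isotropic drift).** *In this model $\Lambda=\Gamma=0$ and*

$$\mathcal D\Sigma=D_1\Sigma+D_2(\operatorname{tr}\Sigma)I.$$

*In law, $M_\circ$ is a random multiple of $I$ plus $\eta_*s^2(\mathbb E|\beta|^4)^{1/2}W$. Here $W$ is a Gaussian orthogonal ensemble (GOE) matrix with off-diagonal variance one, independent of $a_\circ$. Almost surely $a_\circ$ is cyclic for $M_\circ$, meaning that the vectors $M_\circ^ja_\circ$ span $\mathbb R^q$.*

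In particular, Assumption 3.2 holds. In the variable $v=\sqrt{D_1}\,a/\lambda$, system (2) becomes

$$v'=Mv,\qquad M'=-2\big(vv^\top+\nu|v|^2I\big).\tag{5}$$

**Theorem 6.2 (Toda representation).** *Suppose $v(0)$ is cyclic for $M(0)$. In a moving orthonormal basis, $v=(b_0,0,\dots,0)^\top$ and $M$ is tridiagonal, with diagonal $p_1-p_0,\dots,p_q-p_0$ and off-diagonal $b_1,\dots,b_{q-1}$. These $b_i$ are positive, and with $p_0(0)=0$ and $b_q=0$,*

$$p_0'=2\nu b_0^2,\qquad p_i'=2(b_i^2-b_{i-1}^2),\qquad b_{i-1}'=(p_i-p_{i-1})b_{i-1}\qquad(1\le i\le q).\tag{6}$$

*The limit $M(\infty)$ is negative definite. If $\nu=0$, then*

$$M(\infty)=-\big(M(0)^2+2v(0)v(0)^\top\big)^{1/2}.$$

*If $\nu=1$, then*

$$\mu_i(M(\infty))=\mu_{i+1}(\widehat M)-\mu_1(\widehat M),\qquad \widehat M=\begin{pmatrix}0&v(0)^\top\\ v(0)&M(0)\end{pmatrix}.$$

Equations (6) describe particles at positions $X_0,\dots,X_q$, with velocities $p_i$, bond variables $b_i=e^{X_{i+1}-X_i}$ and potential $\sum b_i^2$. Particle $0$ has mass $1/\nu$, and the others have mass one. The normalized endpoint Hessian eigenvalues are therefore the outgoing velocities relative to particle $0$.

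Three examples show the range of $\nu$.

- A linear network with standard Gaussian $w$ has $\nu=1/s^2$.
- One input with $\varphi=\sin w$ and $s=1$ has $\nu=0$.
- One input with $\varphi=\tanh w$, $w\sim N(0,1)$ and $s=1$ has $0<\nu\le4/9$. Indeed, $D_2/4=\mathbb E[\varphi^2(1-\varphi^2)^2(2\varphi^2-1)^2]\le4/27$, while $D_1/4\ge\mathbb E\operatorname{sech}^8w\ge\mathbb Ee^{-4w^2}=1/3$.

## 7 SPIKE CASCADES BEYOND THE WIDTH SCALE

We now let the detuning exceed the kernel fluctuation. Put

$$\gamma=\frac{1-\nu}{1+\nu},\qquad N=\begin{cases}q,&\nu<1,\\1,&\nu\ge1,\end{cases}$$

with the convention $\gamma^0=1$.

**Theorem 7.1 (Cascade and final spectrum).** *In the model of Section 6, let $\varphi$ be real analytic. Take $\eta=(2+\delta)/\lambda$, where $\delta=\delta_m$ is deterministic, $\delta\sqrt m\to\infty$, and $\delta\max_ju_j^2\to0$ in probability.*

*With probability tending to one, GD converges to a regular interpolant. There are random times $0=k_0<k_1<\dots<k_N$, with $\delta(k_j-k_{j-1})\to\infty$ in probability, such that uniformly over all $k\ge0$,*

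$$\frac{L(\theta^k)}{m\delta^2}=\frac{\lambda^3}{4(D_1+D_2)}\sum_{j=1}^N\gamma^{2j-2}\operatorname{sech}^2\!\big(\gamma^{j-1}\delta(k-k_j)\big)+o_P(1).$$

*The numbers $(\eta\mathsf S_i(\theta^\infty)-2)/\delta$, $i\le q$, converge in probability to the decreasing rearrangement of*

$$\gamma^N-(1+\gamma)\gamma^{j-1}\quad(1\le j\le N),\qquad\text{together with } q-N \text{ copies of }\gamma^N.$$

*In particular, for $q\ge2$,*

$$\eta\mathsf S_1(\theta^\infty)=\begin{cases}2-\gamma^{q-1}\delta+o_P(\delta),&\nu<1,\\ 2-|\gamma|\,\delta+o_P(\delta),&\nu\ge1.\end{cases}$$

For the Gaussian examples above, $\max_ju_j^2=O_P(\log m)$. The theorem thus covers $m^{-1/2}\ll\delta\ll1/\log m$.

Each spike reverses the detuning in one output direction and multiplies the remaining positive detunings by $\gamma$. This is also the fraction of its velocity that a particle of mass $1/\nu$ retains after an elastic collision with a unit mass at rest.

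**Scope.** The data, block dimension and number of outputs are fixed as $m\to\infty$. We do not treat deep or nonsmooth networks, or detuning of order one. All results are proved in the appendices, and no numerical experiments are reported.

## A PROOF OF GENERIC STRICT STABILITY

### A.1 Convergence and openness

The space $\mathcal R$ contains a matrix $R_*\succeq I$. Otherwise, separating $\mathcal R$ from the open positive-definite cone would give a nonzero $\Sigma\succeq0$ in $\mathcal R^\perp=\ker\mathcal D$.

For $M_*\in M(0)+\mathcal R$, define

$$\mathcal E(a,M)=|a|^2+\langle M-M_*,\mathcal T^\dagger(M-M_*)\rangle.\tag{7}$$

On the leaf, $\mathcal E$ is comparable to $|a|^2+\|M-M_*\|^2$. Along (2),

$$\mathcal E'=2a^\top Ma-2a^\top(M-M_*)a=2a^\top M_*a.$$

Choose $M_*=M(0)-(1+\|M(0)\|)R_*\preceq-I$. Then the solution is bounded and $\int_0^\infty|a|^2<\infty$, so $M$ converges. Also $a\to0$, because $|a|^2$ is integrable and has bounded derivative. The symmetry $(a,M,t)\mapsto(a,-M,-t)$ gives the same conclusions backward in time. Each time-$t$ map is therefore a diffeomorphism of every leaf.

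Suppose that $M(T)\prec-3\sigma I$ and $\|\mathcal T\||a(T)|^2<4\sigma^2$ for some $T$ and $\sigma>0$. While $M\preceq-2\sigma I$, the quantity $|a|^2$ decays at rate at least $4\sigma$, so $M$ moves by less than $\sigma$. Hence $M\preceq-2\sigma I$ for all $t\ge T$.

This entrance condition is open, and every datum in $\mathcal G$ meets it for some $T,\sigma$. Thus $\mathcal G$ is open. On each compact subset of $\mathcal G$ there are common $T,\sigma,C$ with

$$M(t)\preceq-2\sigma I\quad(t\ge T),\qquad |a(t)|\le Ce^{-2\sigma t}\quad(t\ge0).\tag{8}$$

Consequently $M(t)\to M(\infty)$ locally uniformly on $\mathcal G$, and the limit is continuous.

### A.2 Exponential convergence, including singular limits

Take $M_*=M(\infty)$ in (7), so that $\mathcal E\to0$, and put $W=M-M_*$. Let $P_\pm$ project onto the positive and negative spectral subspaces of $M_*$, and put $a_h=(P_++P_-)a$. Let $g>0$ be a lower bound for the moduli of the nonzero eigenvalues of $M_*$. For $Q=|P_+a|^2-|P_-a|^2$,

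$$Q'\ge2g|a_h|^2-2|a_h|\|W\||a|\ge g|a_h|^2-g^{-1}\|W\|^2|a|^2.$$

Also $\mathcal E'\ge-2\|M_*\||a_h|^2$. With $b=2\|M_*\|/g$, it follows that $(\mathcal E+bQ)'\ge-C\mathcal E|a|^2$. Integration over $[t,\infty)$ gives

$$\mathcal E(t)\le b|P_-a(t)|^2+C\int_t^\infty\mathcal E|a|^2.$$

Put $f(t)=\sup_{t'\ge t}|P_-a(t')|$. Since $\int_t^\infty|a|^2\to0$, we can take suprema and absorb the integral. This gives $\sup_{t'\ge t}\mathcal E(t')\le Cf(t)^2$ for large $t$.

Variation of constants in $(P_-a)'=M_*P_-a+P_-Wa$ now yields

$$f(t+2/g)\le e^{-2}f(t)+Cf(t)^2\le f(t)/2$$

for large $t$. Thus $f$ and $\mathcal E$ decay exponentially.

### A.3 The exceptional set

Let $\sigma>0$, and let $\bar M$ have no eigenvalue in $[-3\sigma,-\sigma]$. Let $P$ be its spectral projector below $-3\sigma$, and put $c_\sigma=\sigma/(8+\|\mathcal T\|)$. Call a solution *$(\bar M,\sigma)$-fast* if

$$|a(t)|\le c_\sigma e^{-2\sigma t},\qquad \|M(t)-\bar M\|\le c_\sigma\qquad(t\ge0).$$

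**Lemma A.1 (Rigidity of fast solutions).** *Any two $(\bar M,\sigma)$-fast solutions satisfy*

$$\sup_{t\ge0}e^{2\sigma t}|a-\tilde a|\le2|P(a-\tilde a)(0)|+\inf_{t\ge0}\|M-\tilde M\|.$$

*Proof.* Let $X$ be the left side and $Z=\sup_t\|M-\tilde M\|$. The bounded function $d=e^{2\sigma t}(a-\tilde a)$ solves $d'=(\bar M+2\sigma I)d+f$, with $|f|\le c_\sigma(X+Z)$. The linear part has spectrum below $-\sigma$ on the range of $P$ and above $\sigma$ on its complement. Integrating the first component from $0$ and the second from $\infty$ gives

$$X\le|Pd(0)|+2c_\sigma(X+Z)/\sigma\le|Pd(0)|+(X+Z)/4.$$

Moreover, $\|(M-\tilde M)'\|\le2\|\mathcal T\|c_\sigma Xe^{-4\sigma t}$, so $Z\le\inf_t\|M-\tilde M\|+X/2$. Substitution proves the claim. □

Fix a leaf. By the lemma, $Pa(0)$ and $M(0)$ determine a fast solution. If $P\ne I$, the initial data of fast solutions therefore form a closed set that is null by Fubini's theorem.

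Now suppose $M(\infty)$ is not negative definite. Choose a rational $\sigma>0$ such that $|a(t)|=o(e^{-2\sigma t})$ and every negative eigenvalue of $M(\infty)$ is below $-4\sigma$. Choose a rational symmetric $\bar M$ within $c_\sigma/2$ of $M(\infty)$. Then $P\ne I$, and the solution is $(\bar M,\sigma)$-fast after some integer time.

The complement of $\mathcal G$ in the leaf is thus covered by countably many diffeomorphic images of null sets. This proves Proposition 4.1. □

## B A DETERMINISTIC REDUCTION FOR ALL STEPS

We keep a free scale $\delta\in(0,1]$, which equals $\epsilon$ in Theorem 5.1. Put $z=\epsilon r/\delta$, $\zeta=U^\top z$ and $z^\perp=z-U\zeta$. With $G_j=G(\theta_j)$, GD reads

$$\theta_j^+=\theta_j-\eta\delta G_jz,\qquad \delta z=\overline\psi-\epsilon y.$$

A superscript $0$ means evaluation at initialization. Consider the initial block averages of the entries of $G^\top\nabla^2\psi_iG$, $D\phi\,G$ and $D\phi\,(D\phi)^\top$. Let $\Delta$ be their largest deviation from their expectations. Define

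$$\omega=\delta\overline{u^6}+\Delta\ge\delta,\qquad M_0=\frac{\eta U^\top K_0U-2I}{\delta}-\eta_*\Lambda[z_0].$$

Constants may depend on the fixed population quantities. On the unit ball about $\theta_j^0$, the first two derivatives of $\phi$ are $O(u_j^2)$.

**Lemma B.1 (Global reduction).** *Under Assumptions 3.1 and 3.2, for every $B$ there are $c,C>0$ with the following property. Suppose an initialization satisfies*

$$\overline{u^4}\le B,\qquad |z_0|\le B,\qquad \|K_0-K_*\|+|\eta-\eta_*|\le B\delta,\qquad \omega+\delta\max_ju_j^2\le c.$$

*Then GD converges to a regular interpolant, with*

$$\sup_k|z_k|+\delta\sum_k|z_k|^2\le C,\qquad |\theta_j^k-\theta_j^0|\le C\delta u_j^2.$$

*There are bounded sequences $x_k\in\mathbb R^q$ and $M_k\in\mathrm{Sym}_q$ such that*

$$\zeta_k=(-1)^k\sqrt\lambda\,x_k+O(\delta|\zeta_k|^2),\qquad z_{k+1}^\perp=(I-\eta_*K_*)z_k^\perp+O(\delta|z_k|),\tag{9}$$

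$$x_{k+1}=x_k+\delta M_kx_k+e_k,\qquad M_{k+1}=M_k-\delta\mathcal T(x_kx_k^\top)+E_k,\tag{10}$$

$$|e_k|\le C\delta(\omega|z_k|+|z_k^\perp|),\qquad \sum_k\big(|z_k||e_k|+\|E_k\|\big)\le C\omega,\tag{11}$$

$$(\eta\mathsf S_i(\theta^k)-2)/\delta=\mu_i(M_k+\Gamma[z_k])+O(\omega)\qquad(i\le q).\tag{12}$$

*For bounded $M_*\in M_0+\mathcal R$ and all $l\le k$, the energy (7) satisfies*

$$\mathcal E(x_k,M_k)-\mathcal E(x_l,M_l)=2\delta\sum_{l\le i<k}x_i^\top M_*x_i+O(\omega).\tag{13}$$

*Proof.* We use induction on $k_*$ with the hypothesis

$$\max_{k\le k_*}|z_k|+\delta\sum_{k\le k_*}|z_k|^2\le R.\tag{14}$$

The constant $R\ge B+B^2$ is chosen in Step 4, and $c$ is chosen after $R$.

*Step 1: block displacement.* Put $\chi=K^{-1}z$ and $\hat\theta_j=\theta_j-\delta G_j\chi$. Consider a step from a time $k\le k_*$ whose two endpoints lie in the initial unit balls and satisfy $K\succeq K_*/2$. If $\delta R\le1$, Taylor's theorem gives, with constants independent of $R$,

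$$K^+=K+O(\delta|z|),\qquad z^+=z-\eta Kz+O(\delta|z|^2),\qquad \chi^+=\chi-\eta z+O(\delta|z|^2).$$

The exact identity

$$\hat\theta_j^+-\hat\theta_j=\delta G_j(\chi-\eta z-\chi^+)-\delta(G_j^+-G_j)\chi^+\tag{15}$$

then gives $|\hat\theta_j^+-\hat\theta_j|\le C\delta^2u_j^2|z|^2$. Summing yields $|\theta_j^k-\theta_j^0|\le C_1R\delta u_j^2$, as long as all steps are of this kind.

If this bound holds at $k\le k_*$, each block of the next iterate is within $CR\delta u_j^2$ of its initial value. For small $c$, that iterate lies in the unit balls and has $\|K-K_*\|\le CR\delta$. The next step is therefore of the same kind. Hence the displacement bound and $K-K_*=O(\delta)$ hold through time $k_*+1$. From now on, constants may depend on $R$.

*Step 2: the detuning matrix.* We have

$$\chi^+=-U\zeta/\lambda+O(|z^\perp|+\delta|z|),\qquad (G_j^+-G_j)\chi^+=-\eta\delta H_{\chi^+}G_jz+O(\delta^2u_j^3|z|^3).$$

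By the definition of $\phi$, with $\Lambda^*$ the adjoint of $\Lambda$,

$$2H_{U\zeta}GU\zeta=\nabla\phi_{\zeta\zeta^\top}+G\Lambda^*[\zeta\zeta^\top].$$

Substitute these into (15). Replacing $G_j$ and $D\phi(\theta_j)$ by their initial values changes them by $O(\delta u_j^3)$ and $O(\delta u_j^4)$. Thus, for a vector $g=O(|z|^2)$ independent of $j$,

$$\hat\theta_j^+-\hat\theta_j=\delta^2\big(G_j^0g-\lambda^{-2}\nabla\phi_{\zeta\zeta^\top}(\theta_j^0)\big)+O\big(\delta^2u_j^2|z||z^\perp|+\delta^3u_j^4|z|^2\big).$$

Define

$$M_k=M_0+\frac{\eta_*}{\delta}\,\overline{D\phi^0[\hat\theta^k-\hat\theta^0]}.$$

By (1), $\overline{D\phi^0G^0}=O(\omega)$. Hence

$$M^+=M-\delta\lambda^{-1}\mathcal T(\zeta\zeta^\top)+O\big(\delta\omega|z|^2+\delta|z||z^\perp|\big).\tag{16}$$

To relate $M_k$ to the kernel, compute $\overline{\phi^k}-\overline{\phi^0}$ in two ways. By definition it equals $U^\top(K_k-K_0)U-\delta\Lambda[z_k-z_0]$. By Taylor's theorem it equals $\overline{D\phi^0[\theta^k-\theta^0]}+O(\delta^2\overline{u^6})$. Since $\overline{D\phi^0G^k}=O(\omega)$, replacing $\theta$ by $\hat\theta$ in the last expression costs $O(\delta\omega)$. Therefore

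$$\eta U^\top K_kU=2I+\delta M_k+\delta\eta_*\Lambda[z_k]+O(\delta\omega).\tag{17}$$

In particular, $M_k=O(1)$.

*Step 3: the amplitude.* A second-order expansion gives

$$z^+=z-\eta Kz+\tfrac12\eta_*^2\delta\,\mathbb E\,D^2\psi[Gz,Gz]+O(\delta\omega|z|^2),$$

where $z$ is held fixed in the expectation. Indeed, the cubic remainder is $O(\delta^2\overline{u^4}|z|^3)$, and the averaged quadratic coefficient differs from its population value by $O(\Delta+\delta\overline{u^5})$.

Projection onto the orthogonal complement of $U$ gives the second part of (9). Projection onto $U$, with (17) and $U^\top Kz^\perp=O(\delta|z^\perp|)$, gives

$$\zeta^+=-\zeta-\delta M\zeta+\delta\mathsf Q(\zeta)+O\big(\delta\omega|z|+\delta|z^\perp|\big).$$

Here $\mathsf Q$ is the fixed quadratic map

$$\mathsf Q(\zeta)=-\eta_*\Lambda[U\zeta]\zeta+\tfrac12\eta_*^2U^\top\mathbb E\,D^2\psi[GU\zeta,GU\zeta].$$

Set $x_k=(-1)^k\lambda^{-1/2}\big(\zeta_k-\frac\delta2\mathsf Q(\zeta_k)\big)$. Because $\mathsf Q(\zeta^+)=\mathsf Q(\zeta)+O(\delta|z|)$, the quadratic term cancels. Together with (16), this proves (9), (10), the bound on $e_k$, and

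$$\|E_k\|\le C\delta\big(\omega|z_k|^2+|z_k||z_k^\perp|\big).$$

*Step 4: closing the induction.* On the orthogonal complement of $U$, the operator norm of $I-\eta_*K_*$ is at most some $\varrho<1$. Thus

$$|z_k^\perp|\le\varrho^kB+C\delta\sum_{l<k}\varrho^{k-1-l}|z_l|.\tag{18}$$

Young's convolution inequality and (14) give $\sum_{k\le k_*}|z_k||z_k^\perp|\le C$. This proves the summed bound in (11) through $k_*$.

Let $\Pi$ project orthogonally onto $\mathcal R$. For $M_*\in M_0+\mathcal R$,

$$(I-\Pi)(M_k-M_*)=(I-\Pi)\sum_{i<k}E_i=O(\omega).$$

By (10), one energy increment equals

$$2\delta x_k^\top M_kx_k-2\delta x_k^\top\big[\Pi(M_k-M_*)\big]x_k+O\big(\delta^2|z_k|^2+|z_k||e_k|+\|E_k\|\big).$$

Summing proves (13) through $k_*+1$.

Take $M_*=M_0-(1+\|M_0\|)R_*\preceq-I$. For $k\le k_*+1$ we obtain

$$|x_k|^2+2\delta\sum_{i<k}|x_i|^2\le C_B+C_R\omega,$$

where $C_B$ does not depend on $R$. For small $c$ we also have $|\zeta_k|\le2\sqrt\lambda|x_k|$. By (18), $|z_k^\perp|\le B+C_R\delta$ and $\delta\sum_{k\le k_*+1}|z_k^\perp|^2\le C_R\delta$.

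Once $C_R\omega\le1$, the left side of (14) at $k_*+1$ is therefore bounded in terms of $B$ alone. Choose $R$ above this bound, and then choose $c$. The induction closes.

It follows that $\sum_k|z_k|^2<\infty$. Hence $z_k\to0$ and $\hat\theta^k$ has summable increments, so $\theta^k$ converges. Its limit interpolates and has $K\succeq K_*/2$.

*Step 5: the Hessian.* The matrix $V=(Dr)^\top K^{-1/2}$ has orthonormal columns, and

$$\nabla^2L=VK_*V^\top+\mathsf P,\qquad \mathsf P=V(K-K_*)V^\top+\delta\operatorname{diag}_j\big(H_z(\theta_j)\big).$$

We have $\|\mathsf P\|_{\rm op}\le C\delta\max_ju_j$, which is small. We also have $\|\mathsf PVU\|_{\rm op}\le C\delta(1+(\overline{u^4})^{1/2})$.

Split the Hessian along the range of $VU$ and its complement. The off-diagonal block is $O(\delta)$, and the spectrum of the first diagonal block lies above that of the second by a fixed gap. Deleting an off-diagonal block $F$ across a spectral gap $g$ changes each ordered eigenvalue by at most $\|F\|_{\rm op}^2/g$ (Mathias, 1998). Up to $O(\delta^2)$, the top $q$ eigenvalues are thus those of

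$$U^\top KU+\delta U^\top K^{-1/2}\,\overline{G^\top H_zG}\,K^{-1/2}U=U^\top KU+\frac\delta\lambda U^\top\mathbb E[G^\top H_zG]U+O(\delta\omega).$$

Combining this with (17) proves (12). □

**Lemma B.2 (Uniform tracking).** *In Lemma B.1, suppose $(\zeta_0/\sqrt\lambda,M_0)$ lies in a fixed compact subset of $\mathcal G$. Let $(a,M)$ solve (2) from this datum. For sufficiently small $\omega$,*

$$\sup_{k\ge0}\big(|x_k-a(\delta k)|+\|M_k-M(\delta k)\|\big)\le C\omega.$$

*Proof.* Let $X_k$ and $Z_k$ be the two errors, and put $a_k=|a(\delta k)|$. Take $T,\sigma$ from (8). The Euler error of (2) over one step is $O(\delta^2a_k)$. While $X_k+Z_k\le c_0\le\sigma$, equations (9)–(11) give

$$\begin{aligned}X_{k+1}&\le(1-\sigma\delta+C\delta\mathbf 1_{\delta k<T})X_k+\delta a_kZ_k+C\delta\omega(a_k+X_k)+C\delta|z_k^\perp|,\\ Z_{k+1}&\le Z_k+C\delta(a_k+X_k)X_k+C\delta^2a_k+\|E_k\|,\\ |z_{k+1}^\perp|&\le\tfrac{1+\varrho}{2}|z_k^\perp|+C\delta(a_k+X_k).\end{aligned}$$

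Put $V_k=X_k+Z_k+2C\delta|z_k^\perp|/(1-\varrho)$. For small $c_0$ and $\omega$, the term $-\sigma\delta X_k$ absorbs the terms of order $\delta(\omega+X_k)X_k$. With a new constant $C$,

$$V_{k+1}\le(1+C\delta a_k+C\delta\mathbf 1_{\delta k<T})V_k+C\delta\omega a_k+\|E_k\|.$$

By (8), $\delta\sum_ka_k\le C$, so the product of all multipliers is bounded. The additive terms sum to $O(\omega)$, and $V_0=O(\delta)$. Hence $V_k\le C\omega$. For small $\omega$ this is below $c_0$, so the estimate holds for every $k$. □

## C PROOF OF THE TRAJECTORY LAW

### C.1 Proof of Theorem 5.1

*Parts (i) and (ii).* Take $\delta=\epsilon$, so that $z=r$. Since $\mathbb Eu^4<\infty$, we have $m\Pr(u^4>cm)\to0$ for every $c>0$. Thus

$$\epsilon\max_ju_j^2=o_P(1),\qquad \epsilon\overline{u^6}\le\big(\epsilon\max_ju_j^2\big)\overline{u^4}=o_P(1).$$

The functions defining $\Delta$ are bounded by $Cu^4$, so the law of large numbers gives $\omega=o_P(1)$. If $\mathbb Eu^8<\infty$, then $\overline{u^6}=O_P(1)$, and Chebyshev's inequality gives $\omega=O_P(\epsilon)$.

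Put $Y_m=U^\top(K_0-K_*)U/\epsilon$. The central limit theorem gives $K_0-K_*=O_P(\epsilon)$ and $(r_0,Y_m)\Rightarrow(r_\circ,Y)$. Also $\mu_1(K_0)=\lambda+\epsilon\mu_1(Y_m)+O_P(\epsilon^2)$. Substitution in (4) proves convergence to $(a_\circ,M_\circ)$. For large $B$, the hypotheses of Lemma B.1 hold with limiting probability arbitrarily close to one. This proves (i).

Under the hypothesis of (ii), some open set with compact closure in $\mathcal G$ has limit probability arbitrarily close to one. By the portmanteau theorem, Lemma B.2 applies with such probability. Equations (9) and (12) then give both tracking formulas, with error $O(\omega)$ on that event. Letting $k\to\infty$ gives the endpoint formula. Convergence in law follows from continuity of $M(\infty)$ on $\mathcal G$.

*Part (iii).* In case (a), $a_\circ\ne0$ almost surely, and (3) applies. Case (c) follows from Proposition 6.1 and Theorem 6.2.

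For (b), let $(c,\Sigma)$ be a null vector of the covariance of $(\psi,\phi)$. Then $c^\top\psi+\phi_\Sigma$ is almost surely constant. The gradient of a $C^1$ function vanishes Lebesgue-almost everywhere on each level set. Since $\rho_0$ has a density, $Gc+\nabla\phi_\Sigma=0$ almost surely. By (1),

$$0=\mathbb E|Gc+\nabla\phi_\Sigma|^2=c^\top K_*c+\langle\Sigma,\mathcal D\Sigma\rangle.$$

Thus $c=0$ and $\Sigma\perp\mathcal R$. The range of the covariance therefore contains $\mathbb R^n\times\mathcal R$.

The pair $(r_\circ,Z)$, with $Z=Y-\Lambda[r_\circ]$, has this covariance. Hence $(a_\circ,Z)$ is, in law, the sum of a nondegenerate Gaussian on $\mathbb R^q\times\mathcal R$ and an independent Gaussian. Condition on the second summand and apply Proposition 4.1. For every $d$, we get $(a_\circ,dI+\eta_*Z)\in\mathcal G$ almost surely. This settles population calibration.

By Fubini's theorem, the set of exceptional $d$ is almost surely Lebesgue-null. It remains null after translation by $\eta_*\mu_1(Y)$. A second use of Fubini's theorem settles empirical calibration for almost every $d_0$. □

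### C.2 Proof of Proposition 5.2

If $\mathcal D\Sigma=0$, then $\nabla\phi_\Sigma(\theta_j^0)=0$ almost surely. On the stated neighborhood, $\overline{\phi_\Sigma}$ therefore changes by $O(\epsilon^2\overline{u^6})=o_P(\epsilon)$. At any interpolant there,

$$\mathsf S_1=\mu_1(K)\ge\langle\Sigma,U^\top KU\rangle=\langle\Sigma,U^\top K_0U-\epsilon\Lambda[r_0]\rangle+o_P(\epsilon).$$

This is the claimed inequality. The convergence of (4) did not use Assumption 3.2, and the law of $M_\circ-d_0I$ does not depend on $d_0$. The last assertion follows. □

## D PROOF OF THE TODA REPRESENTATION

### D.1 Proof of Proposition 6.1

The isometry $A\mapsto-A$ preserves $\rho_0$ and reverses the sign of $\psi$. The integrands in $\Lambda$ and $\Gamma$ are cubic in derivatives of $\psi$, with all parameter indices contracted. They are therefore odd, and $\Lambda=\Gamma=0$. Direct differentiation gives

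$$\phi_\Sigma=\alpha^2\operatorname{tr}\Sigma+|\beta|^2A^\top\Sigma A,\qquad \nabla\phi_\Sigma=2\Big(|\beta|^2\Sigma A,\ (\operatorname{tr}\Sigma)\alpha\beta+(A^\top\Sigma A)(\nabla^2\alpha)\beta\Big).$$

The variable $A^\top\Sigma A$ has mean $s^2\operatorname{tr}\Sigma$ and variance $2s^4\|\Sigma\|^2$. Hence

$$\mathbb E|\nabla\phi_\Sigma|^2=D_1\|\Sigma\|^2+D_2(\operatorname{tr}\Sigma)^2,$$

$$\operatorname{Var}\phi_\Sigma=2s^4\,\mathbb E|\beta|^4\,\|\Sigma\|^2+\operatorname{Var}(\alpha^2+s^2|\beta|^2)(\operatorname{tr}\Sigma)^2.$$

The first identity determines $\mathcal D$. The second identifies $Y$ as $s^2(\mathbb E|\beta|^4)^{1/2}W$ plus an independent Gaussian multiple of $I$. By parity, $Y$ and $r_\circ$ are uncorrelated, and hence independent.

The covariance of $U^\top r_\circ$ is $s^2\mathbb E[\alpha^2]I$. It is nonzero, because $\alpha=0$ almost surely would force $\beta=0$ almost surely. A GOE matrix has simple spectrum and a rotation-invariant law, so an independent nonzero vector is almost surely cyclic for it. Adding a multiple of $I$ preserves cyclicity. □

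### D.2 Proof of Theorem 6.2

Apply Gram–Schmidt to $v(0),M(0)v(0),\dots,M(0)^{q-1}v(0)$. In the resulting orthonormal basis $O(0)$, the pair $(v(0),M(0))$ has the stated form. This defines initial data for (6).

Let $\mathsf J(t)$ be the tridiagonal matrix built from the solution of (6). Let $\mathsf B$ be the skew-symmetric tridiagonal matrix with $\mathsf B_{i+1,i}=b_i$. The commutator $[\mathsf J,\mathsf B]$ is symmetric and tridiagonal. Its $(i+1,i)$ entry is $(p_{i+1}-p_i)b_i$. Its $i$th diagonal entry is $2(b_i^2-b_{i-1}^2)$, except that the $b_0$ term is absent for $i=1$. With $\mathbf e_1$ the first coordinate vector, (6) therefore gives

$$\mathsf J'=[\mathsf J,\mathsf B]-2b_0^2(\mathbf e_1\mathbf e_1^\top+\nu I),\qquad b_0'\mathbf e_1+b_0\mathsf B\mathbf e_1=b_0\mathsf J\mathbf e_1.$$

Solve $O'=O\mathsf B$. Then $(b_0O\mathbf e_1,\,O\mathsf JO^\top)$ solves (5), and it equals $(v,M)$ by uniqueness. Boundedness of $(v,M)$ makes the solution of (6) global. Each $b_i$ stays positive because its equation is linear and homogeneous in $b_i$.

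By Proposition 4.1, $b_0=|v|$ decays exponentially. Thus $p_0$ converges and all $p_i$ are bounded. Induction in $p_i'=2(b_i^2-b_{i-1}^2)$ gives $\int_0^\infty b_i^2<\infty$ for every $i$. Hence each $p_i$ converges and each $b_i\to0$.

Since $(\log b_i)'=p_{i+1}-p_i$, the limiting velocities are nonincreasing in $i$. Exponential decay of $b_0$ makes the first inequality strict. The eigenvalues $p_i(\infty)-p_0(\infty)$ of $M(\infty)$ are therefore negative.

If $\nu=0$, differentiation in (5) shows that $M^2+2vv^\top$ is constant. Negative definiteness selects the stated square root.

If $\nu=1$, form the tridiagonal matrix of size $q+1$ with diagonal $p_0,\dots,p_q$ and off-diagonal $b_0,\dots,b_{q-1}$. By the same computation, its derivative is exactly its commutator with the corresponding skew-symmetric matrix. This is Flaschka's Lax equation, so the spectrum is constant. The matrix is initially orthogonally similar to $\widehat M$, and it converges to a diagonal matrix with nonincreasing entries. Thus $p_i(\infty)=\mu_{i+1}(\widehat M)$. □

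## E PROOF OF THE CASCADE LAW

### E.1 Unstable endpoints

**Lemma E.1 (Avoidance at finite width).** *In the setting of Theorem 7.1, for all large $m$, GD almost surely does not converge to an interpolant with $\eta\mathsf S_1>2$.*

*Proof.* We first choose $w,w'$ such that $\lambda/2$ is not an eigenvalue of

$$\tfrac12\big(\varphi(w)\varphi(w)^\top+\varphi(w')\varphi(w')^\top\big).$$

If $|\varphi(w)|^2\ne\lambda/2$ for some $w$, take $w'=w$. Otherwise $\varphi$ is a nonconstant continuous map into a sphere, so it has two linearly independent values. For these, the matrix has rank two and trace $\lambda/2$, which suffices.

Set all readouts to zero, and divide the hidden parameters as evenly as possible between $w$ and $w'$. At this point, $K$ is the displayed matrix tensored with $I_q$, up to $O(1/m)$. The Hessian is $(Dr)^\top Dr+O(\epsilon)$ in operator norm. Since $1/\eta\to\lambda/2$, the analytic function $\det(I-\eta\nabla^2L)$ is not identically zero for large $m$. The GD map is thus a local diffeomorphism outside a closed null set, and preimages of null sets are null.

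Fix an interpolant with $\eta\mathsf S_1>2$. Let $P\ne0$ project onto the eigenspaces of $I-\eta\nabla^2L$ with eigenvalues of modulus above one. These moduli are at least $1+3c$ for some $c>0$. Take a ball on which the derivative of the GD map is within $c/2$ of its value at the interpolant.

If the difference $d$ of two points in the ball has $|Pd|>|(I-P)d|$, then after one step

$$|Pd^+|\ge(1+2c)|Pd|,\qquad |(I-P)d^+|\le(1+c)|Pd|.$$

The inequality persists and $|Pd|$ grows geometrically, so the two orbits cannot both stay in the ball. The points whose orbits stay there consequently lie on a Lipschitz graph of positive codimension, which is null.

Countably many such balls cover all unstable interpolants. Taking all iterated preimages of their null sets proves the lemma, since the initialization has a density. □

### E.2 One spike

**Lemma E.2 (Outgoing orbits).** *Suppose $\bar M$ equals $hI$ on a subspace $F\ne0$, with $h>0$, and is negative definite on $F^\perp$. Up to time translation, every nonconstant solution of (5) tending to $(0,\bar M)$ as $t\to-\infty$ is*

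$$v(t)=\frac{h\operatorname{sech}(ht)}{\sqrt{2(1+\nu)}}\,f,\qquad M(t)=\bar M-\frac{h(1+\tanh ht)}{1+\nu}\big(ff^\top+\nu I\big)\tag{19}$$

*for a unit vector $f\in F$.*

*Proof.* In (19) we have $M(t)f=-h\tanh(ht)f$, and substitution verifies (5).

Apply the time reversal of Appendix A.1 to the given solution. It then converges exponentially to $(0,-\bar M)$. For small $\sigma$, it is $(-\bar M,\sigma)$-fast after a sufficiently late time shift, and the projector in Lemma A.1 is the projector onto $F$.

The reversed solutions (19), together with the equilibrium, supply a fast solution with the same limit for every sufficiently small initial amplitude in $F$. Choose the one whose $F$-component agrees with that of the given solution. Both terms on the right of Lemma A.1 vanish, so the amplitudes coincide. The matrices then have equal derivatives and equal limits, so they coincide too. □

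The forward limit of (19) is

$$\bar M^+=\bar M-h\big((1+\gamma)ff^\top+(1-\gamma)I\big).\tag{20}$$

It equals $-h$ on $f$ and $\gamma h$ on $F\cap f^\perp$. On $F^\perp$, its eigenvalues are those of $\bar M$ lowered by $(1-\gamma)h\ge0$.

### E.3 Proof of Theorem 7.1

We have $z_0=O_P(\epsilon/\delta)$, $M_0=I+O_P(\epsilon/\delta)$ and $\omega=o_P(1)$. Lemma B.1 therefore applies with probability tending to one and proves convergence.

By the subsequence criterion for convergence in probability and Lemma E.1, it suffices to treat a deterministic sequence of runs satisfying Lemma B.1, with

$$z_0\to0,\qquad M_0\to I,\qquad \omega\to0,\qquad \eta\mathsf S_1(\theta^\infty)\le2.$$

We may pass to further subsequences.

Put $v_k=\sqrt{D_1}\,x_k/\lambda$. By (9) and (18), uniformly in $k$,

$$\frac{L(\theta^k)}{m\delta^2}=\frac{|z_k|^2}{2}=\frac{\lambda^3}{2D_1}|v_k|^2+o(1).\tag{21}$$

By (11) and (18), the errors in (10) sum to $o(1)$ over any window of $T/\delta$ steps, for fixed $T$. Gronwall's inequality shows that on each such window $(v_k,M_k)$ follows the flow of (5) up to $o(1)$.

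Say that the runs *visit* $\bar M$ at times $l=l(m)$ if $(v_l,M_l)\to(0,\bar M)$. They visit $I$ at time zero.

*A visit with $\bar M\preceq0$ is final.* Since $\mathcal T$ is invertible, (13) applies with $M_*=\bar M$. It gives

$$\sup_{k\ge l}\big(|v_k|+\|M_k-\bar M\|\big)\to0.$$

*A visit to a matrix as in Lemma E.2 is followed by a spike.* Let $g$ be the smallest modulus of an eigenvalue of $\bar M$. Let $k'$ be the first $k\ge l$ with $|v_k|+\|M_k-\bar M\|\ge g/2$. This time is finite for large $m$, since otherwise (12) would give $\eta\mathsf S_1(\theta^\infty)>2$. Because $(0,\bar M)$ is an equilibrium, $\delta(k'-l)\to\infty$.

We next show that the matrix does not drift during the wait. Put $Q_k=v_k^\top\operatorname{sgn}(\bar M)v_k$. For $l\le k<k'$, equation (10) gives

$$Q_{k+1}-Q_k\ge g\delta|v_k|^2-C\big(\delta^2|z_k|^2+|z_k||e_k|\big).$$

The error terms sum to $o(1)$ over the entire run. Hence $\delta\sum_{l\le i<k}|v_i|^2\le C|v_k|^2+o(1)$. Summing the increments of $|v_i|^2$ and $M_i$, and using (11) again, yields

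$$\max_{l\le i\le k}\big(|v_i|^2+\|M_i-\bar M\|\big)\le C|v_k|^2+o(1)\qquad(l\le k\le k').\tag{22}$$

Pass to a subsequence along which the state at $k'$ converges. The runs, centered at $k'$, then converge locally uniformly in $t=\delta(k-k')\in\mathbb R$ to a solution of (5) other than $(0,\bar M)$. By (22), this solution has $\|M(t)-\bar M\|\le C|v(t)|^2$ for $t\le0$. Its amplitude tends to zero as $t\to-\infty$, by Proposition 4.1 and time reversal. Lemma E.2 identifies it with a translate of (19).

Apply (22) at $k=k'-\lfloor T/\delta\rfloor$ and let $T$ grow. This shows that the amplitude is uniformly small between the visit and the spike. If $T_m\to\infty$ sufficiently slowly, the runs visit the matrix (20) at $k'+\lfloor T_m/\delta\rfloor$.

*Iteration.* Start from $\bar M=I$ and apply (20) repeatedly. Spike $j$ has $h=\gamma^{j-1}$. By induction, after $j$ spikes the eigenvalues are

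$$\gamma^j-(1+\gamma)\gamma^{i-1}\quad(1\le i\le j),\qquad\text{together with } q-j \text{ copies of }\gamma^j.$$

If $\gamma>0$, the first $j$ are negative and the rest are positive, so the process continues until $j=q$. If $\gamma\le0$, the matrix is negative semidefinite after one spike. In both cases the visit after spike $N$ is final.

Let $k_j$ be the center of spike $j$. Equations (19) and (21), with $D_1(1+\nu)=D_1+D_2$, give the loss formula. Equation (12) gives the final spectrum. □
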